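\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\e{\mathrm{e}}
\def\d{\mathrm{d}}
\def\N{\mathbb{N}}
\def\Is{\mathcal{I}}
\def\Ss{\mathcal{S}}
\def\kb{\bar\kappa}
\def\bs{\boldsymbol}

\title{Scheduling Self-Triggered Control Loops on a Slotted Channel:\\ The Utilization Bound Is $1/\e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At every sample, a self-triggered controller announces how long it can wait for the next one. This is meant to ease the sharing of a network, but the announced intervals change with the state, the disturbances and the scheduler's own decisions. We consider any number of such loops with a common time step on a lossless slotted channel, where a loop may be sampled early but not late. We prove that all deadlines can be met online if the currently requested rates never add up to more than a fraction $1/\e$ of the capacity. No larger constant is valid for all network sizes, even for identical second-order linear loops whose model is known. If each loop must wait at least a fraction $1/K$ of its announced interval, $1<K\le\e$, the exact bound is $(\ln K)/K$. One algorithm attains all these bounds, with no plant model and linear work per sample. A second algorithm meets all deadlines with $m$ samples per step whenever the announced intervals could in hindsight have been served with $q$ samples per step, provided $m\ge(3+2\sqrt2)q$. No deterministic scheduler has this property if $m<4q$.
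\end{abstract}

\section{Introduction}

Event-triggered control (ETC) \cite{tabuada,heemels} and self-triggered control (STC) \cite{velasco} save communication by sampling only when a control loop needs it. The saving is useful if other loops can take the freed capacity, and here STC has an advantage: its next transmission is known in advance. Gleizer and Mazo \cite{gm} obtained this predictability for linear output-feedback loops with bounded disturbances and noise. Their preventive STC (PSTC) computes a deadline before which the triggering condition of periodic ETC (PETC) cannot be violated. They name collision avoidance as the reason for wanting such predictions, and scheduling as their next application.

Knowing the deadlines does not by itself prevent collisions. Two loops may name the same instant. One of them can be sampled earlier, but it then announces a new deadline, which could not be known beforehand and may collide again. How much traffic a network can carry under these conditions is the subject of this paper.

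The control literature has approached scheduling through the design of particular networks. In \cite{adzkiya,gmtraffic}, finite traffic models of the loops are composed, and early samples are chosen by solving a safety game whose state space grows exponentially with the number of loops. In \cite{henriksson}, every loop reserves a periodic fallback pattern, while \cite{bahraini} refines online a schedule built from worst-case intervals. Self-triggered traffic in time-sensitive networks is treated in \cite{cao}. Periodic tasks have a simpler tool, the \emph{utilization bound} \cite{liu}: one adds up the requested rates and compares the sum with a constant. For tasks that must be served at least once every $\kappa_i$ steps on one channel, known as pinwheel scheduling \cite{holte}, Kawamura \cite{kawamura} proved that the best constant is $5/6$. Simple schedulers for fixed rates are analyzed in \cite{kuszmaul}. At the other extreme, if rates can change at any step without notice, the constant decays logarithmically with the number of tasks \cite{dietz,adler}. Self-triggered traffic lies in between, since a rate changes only when its loop is sampled.

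Three lines of work on dynamic traffic are closest to ours. (i) Windows scheduling with arrivals and departures \cite{chan} provides constant-factor guarantees on the number of channels, but not an exact threshold. (ii) The utilization bounds for aperiodic jobs in \cite{abdelzaher} keep charging a job after its execution, up to its deadline or an idle time. Here only the current request of each loop is counted. (iii) For jobs whose releases and deadlines do not depend on the scheduler, the optimal online capacity is $\e$ times the offline one \cite{bansal,devanur}. That result does not apply here, because sampling early creates additional requests. Indeed, the corresponding factor turns out to be at least $4$. To our knowledge, the utilization bound of self-triggered traffic has not been determined before.

We make two contributions, both for loops with a common time step on a lossless channel that carries $m$ samples per step. First, we show that the utilization bound is exactly $1/\e$ for every $m$, and we find the exact trade-off between this bound and how early the loops may be sampled. The optimal scheduler keeps a calendar of reservations and makes room for a new one by contracting the earlier ones. The matching obstruction is realized by stable second-order linear loops, so traffic models cannot improve the constant in general. Second, we give a scheduler that needs at most $3+2\sqrt2\approx5.83$ times, rounded up, the capacity that its traffic requires in hindsight. When the deadlines are monotone and independent of past sampling, this is a comparison with an optimal clairvoyant scheduler. We prove that deterministic schedulers need a factor of at least $4$, and leave the exact factor open.

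\subsection{Notation}

Vectors and matrices are bold, and sets are calligraphic. We write $\N=\{1,2,\ldots\}$, $|\bs x|$ for the Euclidean norm, $|\Ss|$ for the cardinality of a finite set, and $H_n=\sum_{k=1}^n1/k$. For an interval $\Is$, we set $\theta\Is=\{\theta x:x\in\Is\}$. Time is measured in units of the common step of the loops.

\section{Preliminaries}

\subsection{Preventive self-triggered control}\label{sec:pstc}

A loop consists of a plant
\begin{equation}\label{eq:plant}
\dot{\bs\xi}=\bs A\bs\xi+\bs B\hat{\bs\upsilon}+\bs E\bs\omega,\qquad \bs\psi=\bs C\bs\xi+\bs\nu,
\end{equation}
and a discrete-time linear controller with input $\hat{\bs\psi}$ and output $\bs\upsilon$. The disturbance $\bs\omega$ and the noise $\bs\nu$ take values in known compact sets. A sample, which can occur only at an integer time, copies $\bs\zeta=(\bs\psi,\bs\upsilon)$ into the held signal $\hat{\bs\zeta}=(\hat{\bs\psi},\hat{\bs\upsilon})$. Given $0\le\sigma<1$ and $\epsilon\ge0$, the PETC condition allows a step to be skipped if
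\begin{equation}\label{eq:petc}
\eta:=|\bs\zeta-\hat{\bs\zeta}|^2-\sigma^2|\bs\zeta|^2\le\epsilon^2.
\end{equation}

\begin{assum}\label{as:ges}
The pair $(\bs A,\bs C)$ is observable. For $\bs\omega\equiv\bs0$, $\bs\nu\equiv\bs0$ and $\epsilon=0$, the loop is globally exponentially stable, uniformly over the sampling sequences that skip a step only when \eqref{eq:petc} holds.
\end{assum}

\begin{thm}[{\cite[Theorem 2]{gm}}]\label{thm:iss}
Under Assumption \ref{as:ges}, the loop is exponentially input-to-state stable (ISS) with respect to $(\bs\omega,\bs\nu,\epsilon)$, uniformly over the sampling sequences that skip a step only when \eqref{eq:petc} holds.
\end{thm}

Let $\kb$ be a prescribed maximum inter-sample time. After a sample at step $a$, call $\kappa\in\{1,\ldots,\kb\}$ \emph{safe} if, in the absence of further samples, \eqref{eq:petc} holds at $a+1,\ldots,a+\kappa-1$ for all states consistent with the data and all admissible disturbances and noise. PSTC computes such a value from an ellipsoidal state estimate \cite[Theorem 3 and Algorithm 1]{gm}. The next sample may then be taken at any of the steps $a+1,\ldots,a+\kappa$, provided the estimate is propagated over the time that actually elapsed.

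\subsection{Self-triggered traffic}

Let $N$ loops share a channel on which at most $m\in\N$ of them can be sampled per step. There are no delays or losses. All loops are initialized with a sample at $t=0$, which is not charged to the channel.

A loop sampled at step $a$ \emph{announces} a number $\kappa\in\{1,\ldots,\kb\}$. This opens the \emph{window} $\{a+1,\ldots,a+\kappa\}$, with \emph{length} $\kappa$ and \emph{deadline} $a+\kappa$. The next sample of that loop closes the window and opens another. The deadline is \emph{missed} if the window is still open after step $a+\kappa$. Announcements may depend on the whole past in an arbitrary way.

A \emph{scheduler} is a deterministic rule that selects at most $m$ loops for step $t$ from the samples and announcements received up to step $t-1$. A \emph{run} is a resulting sequence of samples and announcements, stopped at the first missed deadline if there is one.

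\begin{defn}[Utilization and earliness]
Let $\kappa_i(t)$ be the length of the window of loop $i$ that is open after step $t$. The utilization is
\[
U(t):=\frac1m\sum_{i=1}^N\frac1{\kappa_i(t)}.
\]
A run has earliness at most $K$ if no loop is sampled fewer than $\kappa/K$ steps after announcing $\kappa$.
\end{defn}

Thus $U(t)$ is the fraction of the channel that the loops would occupy if they kept their present rates. For constant windows it is the usual utilization of periodic tasks.

\section{Problem definition and schedulability results}

\begin{prob}\label{prob:util}
Find the largest number $\rho^*(m)$ such that, for every $N$ and $\kb$, some scheduler meets all deadlines in every run with $U(t)\le\rho^*(m)$ throughout. Find the corresponding number $\rho^*(m,K)$ when these runs must also have earliness at most $K$.
\end{prob}

The second part matters because early samples use up the savings of STC. A budget on earliness is also part of the specification in \cite{gmtraffic}.

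\begin{rem}\label{rem:edf}
The two obvious schedulers guarantee no positive utilization. Let $m=1$. Sampling at the deadline fails once two loops announce the same deadline, however distant. Always sampling the loop with the earliest deadline fails too. Let one loop always announce $n$, and let $n+1$ others always announce $T>n$. The first loop takes every step up to $T-n$, which leaves $n$ steps for $n+1$ loops. Yet $U=1/n+(n+1)/T$ can be arbitrarily small.
\end{rem}

\subsection{The utilization bound}

We begin with the obstruction. Many loops share one deadline, and those that are sampled early announce the same deadline again as long as the utilization permits.

\begin{lem}\label{lem:obstruction}
Let $m\in\N$ and suppose that (a) $\rho>1/\e$, or (b) $1<K\le\e$ and $\rho>(\ln K)/K$. There exist $N$, $\kb$ and a causal announcement rule that keeps $U(t)\le\rho$ under every schedule, such that in case (a) every run misses a deadline, and in case (b) every run with earliness at most $K$ does.
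\end{lem}

The proof is in Appendix \ref{ap:obstruction}. Section \ref{sec:impl} constructs a scheduler that reaches both limits. Together they solve Problem \ref{prob:util}.

\begin{thm}\label{thm:util}
For every $m\in\N$ and $1<K\le\e$,
\[
\rho^*(m)=\frac1\e,\qquad \rho^*(m,K)=\frac{\ln K}{K}.
\]
These values are attained by Algorithm \ref{alg:calendar}, with parameter $\e$ and $K$, respectively.
\end{thm}

One might hope that linear loops are too regular to produce the traffic of Lemma \ref{lem:obstruction}. The next lemma, proved in Appendix \ref{ap:realization}, shows that they can produce any traffic.

\begin{lem}\label{lem:realization}
For every $\kb$ there is a second-order noise-free loop that satisfies Assumption \ref{as:ges} and has the following property. Take any sampling steps $0=t_0<t_1<\cdots$ and integers $\kappa_b$ with $t_{b+1}-t_b\le\kappa_b\le\kb$. There are an initial state and an admissible disturbance for which the largest safe value at $t_b$ is $\kappa_b$, for every $b$. Without a new sample, \eqref{eq:petc} would fail at $t_b+\kappa_b$. The state at $t_b$ depends only on $t_0,\ldots,t_b$ and $\kappa_0,\ldots,\kappa_b$.
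\end{lem}

\begin{thm}\label{thm:control}
Consider loops as in Section \ref{sec:pstc} that satisfy Assumption \ref{as:ges} and announce safe values.
\begin{enumerate}
\item[(a)] In every run of Algorithm \ref{alg:calendar} with $K=\e$ and $U(t)\le1/\e$ throughout, there are no collisions, and every loop satisfies the ISS estimate that Theorem \ref{thm:iss} gives it on a dedicated channel.
\item[(b)] For every $m$ and $\rho>1/\e$ there is a network of identical second-order loops, each announcing its largest safe value, with the following property. For every scheduler, even one that knows the model, some initial states and admissible disturbances keep $U(t)\le\rho$ and cause a step to be skipped in violation of \eqref{eq:petc}.
\end{enumerate}
\end{thm}

\begin{proof}
In (a), all deadlines are met with at most $m$ samples per step by Theorem \ref{thm:util}. Hence \eqref{eq:petc} holds at every skipped step, and Theorem \ref{thm:iss} applies. For (b), take $N$, $\kb$ and the rule from Lemma \ref{lem:obstruction}(a), and the loop from Lemma \ref{lem:realization}. At each step the scheduler selects loops, the rule gives their announcements, and Lemma \ref{lem:realization} gives their sampled states. This defines a run recursively, and that run misses a deadline. Lemma \ref{lem:realization} supplies initial states and disturbances that generate it, and shows that \eqref{eq:petc} fails at the missed deadline.
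\end{proof}

\begin{rem}
Theorem \ref{thm:util} measures the value of one-step predictability. Let $m=1$, and view a loop as consuming a unit budget at rate $1/\kappa_i(t)$, with a refill at every sample. Suppose that the rates could also change between samples, still with sum at most $\rho$. Spreading $\rho$ evenly over the loops not yet sampled makes one of them consume at least $\rho H_N$ by step $N$. This is the cup-game argument of \cite{dietz,adler}, and it forces $\rho\le1/H_N$. Committing to a rate until the next sample therefore raises the bound from at most $1/H_N$ to $1/\e$. Committing forever raises it to $5/6$ \cite{kawamura}.
\end{rem}

\subsection{Comparison with a clairvoyant scheduler}

A utilization test is only sufficient, since a short burst can have high utilization and still be easy to serve. We therefore also compare with the capacity that the traffic needs in hindsight.

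\begin{defn}[Cover]
Let $q\in\N$. A family of windows is $q$-coverable if one can select at most $q$ loops per step so that each window contains a step at which its loop is selected.
\end{defn}

One selection may cover many overlapping windows of the same loop. The benchmark is thus not charged again when an early sample only repeats a request.

A cover refers to the windows of the actual run, whereas a different schedule may lead to different windows. The comparison extends to all schedules if the deadlines are \emph{exogenous and monotone}. By this we mean that loop $i$, when sampled at $t$, announces the deadline $d_i(t)>t$, where $d_i$ is a fixed nondecreasing function unknown to the scheduler. An example is the monitoring of an uncontrolled process from exact state samples. There $d_i(t)$ is the first step, capped at $t+\kb$, at which the set reachable from the sample exceeds a given diameter. It is monotone because a later sample can only shrink that set.

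\begin{thm}\label{thm:clair}
Let $m,q\in\N$.
\begin{enumerate}
\item[(a)] If $m\ge(3+2\sqrt2)q$, Algorithm \ref{alg:credit} meets all deadlines in every run whose windows are $q$-coverable. In particular, it meets exogenous and monotone deadlines whenever some schedule with $q$ samples per step does.
\item[(b)] If $m<4q$, there exist $N$ and $\kb$ such that every scheduler misses a deadline for some exogenous and monotone deadlines that can be met with $q$ samples per step.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{ap:clair}.

\section{Scheduler implementation}\label{sec:impl}

Remark \ref{rem:edf} shows that a scheduler should sample late, but must keep room for requests it has not yet seen. Algorithm \ref{alg:calendar} does so with a calendar of disjoint real intervals $\Is_i$, one per loop, measured from the present. A loop is sampled in the step in which its interval begins. A new window receives an interval at its deadline, and the space is obtained by contracting everything before it toward the present.

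\begin{algorithm}[ht]
\caption{Contracting calendar, with parameter $K>1$}\label{alg:calendar}
\begin{algorithmic}[1]
\Procedure{Book}{$i,\kappa$}
\State $y\gets\kappa$
\State if $\kappa$ is interior to some $\Is_j$, set $y\gets\sup\Is_j$
\State $\theta\gets\kappa/(\kappa+K/m)$
\State $\Is_j\gets\theta\Is_j$ for every $\Is_j\subseteq[0,y]$
\State $\Is_i\gets[\theta y,y)$
\EndProcedure
\State start with an empty calendar and \textsc{Book} the initial announcements
\For{$t=1,2,\ldots$}
\State $\Ss\gets\{i:\min\Is_i<1\}$
\State delete the intervals of the loops in $\Ss$ and shift all others by $-1$
\State sample the loops in $\Ss$ and \textsc{Book} their announcements, in any order
\EndFor
\end{algorithmic}
\end{algorithm}

The key observation is that an interval is contracted only by windows booked after it in the calendar. All of these are still open when its turn comes, so the total contraction is controlled by the \emph{current} requests. Define
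\[
\Pi(t):=\prod_{i=1}^N\Big(1+\frac{K}{m\kappa_i(t)}\Big)\le\e^{KU(t)}.
\]

\begin{lem}\label{lem:calendar}
For arbitrary announcements, Algorithm \ref{alg:calendar} requests a sample of each loop no later than its deadline. At step $t+1$ it requests at most $\lceil m\Pi(t)/K\rceil$ samples, and each requested loop $i$ has waited more than $\kappa_i(t)/\Pi(t)$ steps.
\end{lem}

The proof is in Appendix \ref{ap:calendar}.

\begin{proof}[Proof of Theorem \ref{thm:util}]
If $U(t)\le(\ln K)/K$, then $\Pi(t)\le K$. By Lemma \ref{lem:calendar}, all deadlines are met with at most $m$ samples per step and earliness at most $K$. The choice $K=\e$ gives $1/\e$. Lemma \ref{lem:obstruction} excludes larger values.
\end{proof}

\begin{rem}
The test $\Pi(t)\le K$ is less conservative than the test on $U(t)$, much like the hyperbolic bound for periodic tasks \cite{bini}. For a given $N\ge2$, use $\Pi\le(1+KU/N)^N$ and take $K=(1-1/N)^{-N}$. Then $U(t)\le(1-1/N)^{N-1}$ suffices.
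\end{rem}

Algorithm \ref{alg:credit} is the scheduler of Theorem \ref{thm:clair}. It samples only when some horizon is congested, and then chooses among the loops due within the nearest such horizon. Credits keep it from spending too many samples on loops that repeat their deadlines. The credit rule is that of the Landlord caching algorithm \cite{young}, and its analysis follows the resource-augmentation idea of \cite{sleator}.

\begin{algorithm}[ht]
\caption{Credit scheduler at step $t$, with $\beta=(1+\sqrt2)q$}\label{alg:credit}
\begin{algorithmic}[1]
\For{at most $m$ rounds}
\State let $\Ss(D)$ be the set of open windows with deadline at most $D$
\State find the least $D\ge t$ with $|\Ss(D)|>\beta(D-t)$; if there is none, \textbf{break}
\State subtract the smallest credit in $\Ss(D)$ from every credit in $\Ss(D)$
\State close one window of $\Ss(D)$ that has zero credit
\EndFor
\State sample the loops whose windows were closed
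\Statex Every window, including the initial ones, receives credit $1$ when it is announced.
\end{algorithmic}
\end{algorithm}

\begin{rem}
With sorted lists, a booking or shift in Algorithm \ref{alg:calendar} and a round of Algorithm \ref{alg:credit} each take $\mathcal O(N)$ arithmetic operations. In the latter, only horizons equal to a deadline need to be tested. Neither algorithm uses the plant models or $\kb$, so both also apply to nonlinear loops that tolerate early sampling.
\end{rem}

\section{Numerical examples}

Table \ref{tab} follows Algorithm \ref{alg:calendar} with $m=1$ and $K=2$. Three loops announce $8$, $8$ and $10$, so plain STC would collide at step $8$. Here $\Pi(0)=15/8$, and loop 1 is sampled at step $5$. Suppose that it then announces $6$. Now $\Pi(5)=2$, and the interval of loop 2 has shrunk to exactly one step.

\begin{table}[ht]
\centering
\caption{The calendar after each booking, relative to the current step.}\label{tab}
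\begin{tabular}{|c|c|c|c|c|}
\hline
Step & Announcement & $\Is_1$ & $\Is_2$ & $\Is_3$\\
\hline
0 & $\kappa_1=8$ & $[32/5,8)$ & & \\
0 & $\kappa_2=8$ & $[128/25,32/5)$ & $[32/5,8)$ & \\
0 & $\kappa_3=10$ & $[64/15,16/3)$ & $[16/3,20/3)$ & $[25/3,10)$\\
5 & $\kappa_1=6$ & $[9/2,6)$ & $[1/4,5/4)$ & $[5/2,15/4)$\\
\hline
\end{tabular}
\end{table}

The utilization test can also be verified in advance. Take $N$ copies of the loop \eqref{eq:loop} in Appendix \ref{ap:realization}, with $\kb=8N$. They start at rest and announce their largest safe values. Suppose that the amplitudes $w_i=\sup_t|\omega_i(t)|$ are unknown but satisfy $\sum_iw_i\le1/300$. In loop $i$ we have $|\xi_2|\le\delta w_i$, and \eqref{eq:rec} gives $|\xi_1|\le16\kb w_i$. Hence the drift \eqref{eq:drift} satisfies $|v|\le32w_i$. By \eqref{eq:eta}, each announcement satisfies $\kappa=\kb$ or $\kappa|v|>1/2$. For $m=1$ this yields
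\[
U(t)\le N/\kb+64\textstyle\sum_iw_i\le1/8+64/300<1/\e,
\]
so one sample per step suffices for every $N$.

A schedule fixed in advance needs $m\ge N/30$ to respect \eqref{eq:petc} for the same disturbances. Indeed, a pulse of amplitude $1/300$ during the step before any one sample gives $v=16(1-1/\e)/300>1/30$. That loop must then be sampled again within $30$ steps.

\section{Conclusions}

On a lossless slotted channel, announcing one interval ahead is enough to guarantee a fraction $1/\e$ of the capacity to any number of self-triggered loops. No larger fraction can be guaranteed in general, and limiting the earliness to $K\le\e$ changes the bound to exactly $(\ln K)/K$. Loops can thus be designed separately, for instance with PSTC, and combined through one scalar test.

The test must hold along the run, and establishing it beforehand requires information on the loops and their disturbances. The obstruction uses large networks and widely varying intervals, so small networks or slowly varying traffic may admit more load. The best factor in Theorem \ref{thm:clair} remains open between $4$ and $3+2\sqrt2$. Packet losses, delays and unequal packet lengths are not covered.

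\begin{thebibliography}{99}
\bibitem{abdelzaher} T.~F. Abdelzaher, V.~Sharma, and C.~Lu. A utilization bound for aperiodic tasks and priority driven scheduling. \emph{IEEE Transactions on Computers}, 53(3):334--350, 2004.
\bibitem{adler} M.~Adler, P.~Berenbrink, T.~Friedetzky, L.~A. Goldberg, P.~Goldberg, and M.~Paterson. A proportionate fair scheduling rule with good worst-case performance. In \emph{Proc. SPAA}, pages 101--108, 2003.
\bibitem{adzkiya} D.~Adzkiya and M.~Mazo Jr. Scheduling of event-triggered networked control systems using timed game automata. arXiv:1610.03729, 2016.
\bibitem{bahraini} M.~Bahraini, M.~Zanon, P.~Falcone, and A.~Colombo. Robust control invariance and communication scheduling in lossy wireless networked control systems. arXiv:2005.06094, 2020.
\bibitem{bansal} N.~Bansal, T.~Kimbrel, and K.~Pruhs. Speed scaling to manage energy and temperature. \emph{Journal of the ACM}, 54(1), 2007.
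\bibitem{bini} E.~Bini, G.~C. Buttazzo, and G.~M. Buttazzo. Rate monotonic analysis: the hyperbolic bound. \emph{IEEE Transactions on Computers}, 52(7):933--942, 2003.
\bibitem{cao} R.~Cao, S.~Zhan, J.~Lin, Y.~Liu, C.~Ling, Y.~Wang, and G.~Tang. ARTSN: Exact and adaptive self-triggered traffic scheduling for ARTS networks. arXiv:2606.13899, 2026.
\bibitem{chan} W.-T. Chan and P.~W.~H. Wong. On-line windows scheduling of temporary items. In \emph{Proc. ISAAC}, 2004.
\bibitem{chrobak} M.~Chrobak and C.~Kenyon-Mathieu. Competitiveness via doubling. \emph{ACM SIGACT News}, 37(4), 2006.
\bibitem{devanur} N.~Devanur, K.~Makarychev, D.~Panigrahi, and G.~Yaroslavtsev. Online algorithms for machine minimization. arXiv:1403.0486, 2014.
\bibitem{dietz} P.~Dietz and D.~Sleator. Two algorithms for maintaining order in a list. In \emph{Proc. STOC}, pages 365--372, 1987.
\bibitem{gmtraffic} G.~de~A. Gleizer and M.~Mazo Jr. Scalable traffic models for scheduling of linear periodic event-triggered controllers. arXiv:2003.07642, 2020.
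\bibitem{gm} G.~de~A. Gleizer and M.~Mazo Jr. Self-triggered output-feedback control of LTI systems subject to disturbances and noise. \emph{Automatica}, 120, 2020. arXiv:2007.02703.
\bibitem{gyori} I.~Gy\H{o}ri and G.~Ladas. \emph{Oscillation Theory of Delay Differential Equations}. Oxford University Press, 1991.
\bibitem{heemels} W.~P.~M.~H. Heemels, M.~C.~F. Donkers, and A.~R. Teel. Periodic event-triggered control for linear systems. \emph{IEEE Transactions on Automatic Control}, 58(4):847--861, 2013.
\bibitem{henriksson} E.~Henriksson, D.~E. Quevedo, E.~G.~W. Peters, H.~Sandberg, and K.~H. Johansson. Multiple loop self-triggered model predictive control for network scheduling and control. arXiv:1502.03181, 2015.
\bibitem{holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, and D.~Varvel. The pinwheel: a real-time scheduling problem. In \emph{Proc. Hawaii International Conference on System Sciences}, 1989.
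\bibitem{kawamura} A.~Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. In \emph{Proc. STOC}, 2024. arXiv:2606.27104.
\bibitem{kuszmaul} J.~Kuszmaul. Bamboo trimming revisited: simple algorithms can do well too. In \emph{Proc. SPAA}, 2022.
\bibitem{liu} C.~L. Liu and J.~W. Layland. Scheduling algorithms for multiprogramming in a hard-real-time environment. \emph{Journal of the ACM}, 20(1):46--61, 1973.
\bibitem{sleator} D.~D. Sleator and R.~E. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 28(2):202--208, 1985.
\bibitem{tabuada} P.~Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Transactions on Automatic Control}, 52(9):1680--1685, 2007.
\bibitem{velasco} M.~Velasco, J.~Fuertes, and P.~Mart\'i. The self triggered task model for real-time control systems. In \emph{Work-in-Progress Session of the IEEE Real-Time Systems Symposium}, 2003.
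\bibitem{young} N.~E. Young. On-line file caching. \emph{Algorithmica}, 33(3):371--383, 2002.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:obstruction}}\label{ap:obstruction}

Let $r=1/\e$ in case (a) and $r=(\ln K)/K$ in case (b). Fix a rational $u\in(r,\rho)$. Take a large integer $T$ for which $N=umT$ is an integer, and $\kb\ge T$ with $u(1+T/\kb)\le\rho$.

\textbf{The announcement rule.} All loops announce $T$ at $t=0$. A window with deadline $T$ is called \emph{active}, and so is its loop while the window is open. Let $L$ be the contribution of the active loops to $U$, so initially $L=u$. The active loops sampled at a step $t<T$ are treated one at a time. Such a loop announces $T-t$ if this leaves $L\le u$. Otherwise it \emph{retires}, which means that it announces $\kb$ from then on. Loops sampled at step $T$ also retire.

Under every schedule, $U\le u+N/(m\kb)\le\rho$. A loop that stays active increases $L$. Just after a retirement at step $T-x'$, we have $L>u-1/(mx')$. Hence the value of $L$ after step $T-x$ satisfies
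\begin{equation}\label{eq:L}
L(T-x)\ge u-\frac1{mx},\qquad x=1,\ldots,T.
\end{equation}

Suppose that no deadline is missed. List all active windows of the run in order of announcement, with lengths $k_1\ge\cdots\ge k_J$. Window $j$ opens at step $T-k_j$ and closes at some step $T-x_j$, where $0\le x_j<k_j$. At most $m$ windows share a value of $x_j$.

\textbf{Case (a).} Window $j$ contributes to $L(T-x)$ exactly when $x_j<x\le k_j$. Therefore
\[
\sum_{x=1}^T\frac{L(T-x)}x=\sum_{j=1}^J\frac1{mk_j}\sum_{x=x_j+1}^{k_j}\frac1x.
\]
If $x_j=0$, the $j$-th term is at most $1/m$. If $x_j\ge1$, it is at most
\[
\frac{\ln(k_j/x_j)}{mk_j}\le\frac1{\e mx_j},
\]
because $\ln z\le z/\e$. So the right-hand side is at most $1+H_T/\e$. By \eqref{eq:L}, the left-hand side is at least $uH_T-2$. Thus $u\le1/\e+3/H_T$, which is false for large $T$.

\textbf{Case (b).} Suppose also that the earliness is at most $K$. We derive a delay differential inequality of the type studied in oscillation theory \cite{gyori}, and show that it has no nonnegative solution with the given initial data.

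Assign to the windows $j=1,\ldots,J$ consecutive half-open segments of $(0,\infty)$ with measures $1/(mk_j)$. Let $f=k_j$ on the $j$-th segment and $f=0$ after the last one, and set $F(s)=\int_s^\infty f$. The function $f$ is nonincreasing, equals $T$ on $(0,u]$, and is smaller afterwards. Each window contributes $1/m$ to its integral. No loop is sampled in a positive step before $T/K$, so
\begin{equation}\label{eq:F0}
F(0)=J/m\le\min\{T,\ T-T/K+1\}.
\end{equation}

Let $c=\lceil1/(u-r)\rceil$ and $T\ge c$. We claim that
\begin{equation}\label{eq:delay}
F(s-r)\le f(s)+c,\qquad s>u.
\end{equation}
Put $x=\min\{f(s)+c,T\}$, so that $x>f(s)$ and $x\ge c$. The active windows announced up to step $T-x$ have length at least $x$, so their segments lie in $(0,s]$. By \eqref{eq:L}, those still open after that step have total measure at least $r$. The closed ones thus have total measure at most $s-r$. Since $f$ is nonincreasing, there are at most $m\int_0^{s-r}f$ of them. At least $mF(s-r)$ windows must therefore be closed in the last $x$ steps. This gives $F(s-r)\le x$ and proves \eqref{eq:delay}.

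Now define
\[
G(s)=\frac{\e^{Ks}F(s)}T\ge0,\qquad Z(s)=G(s)-K\int_{s-r}^sG\quad(s\ge r).
\]
Since $\e^{Kr}=K$, we have
\[
Z(r)=\frac{F(0)}T-\int_0^r\e^{Ks}\,\d s=\frac{F(0)}T-\frac{K-1}K\le\frac1T,
\]
and, almost everywhere,
\[
Z'(s)=\frac{\e^{Ks}}T\big(F(s-r)-f(s)\big).
\]
On $(r,u)$, \eqref{eq:F0} gives $Z'\le\e^{Ks}(1/T-1/K)\le\e^{Ks}/T-1$. On $(u,\infty)$, \eqref{eq:delay} gives $Z'\le c\e^{Ks}/T$.

Let $\Delta=(u-r)/2$, fix an integer $n>\e^{Ku}/\Delta$, and set $\bar s=u+nr$. None of these depends on $T$. For large $T$ and all $s\in[u,\bar s]$,
\[
Z(s)\le-(u-r)+\frac{1+c\bar s\e^{K\bar s}}T\le-\Delta.
\]
As $Kr=\ln K\le1$, it follows that $G(s)\le\max_{[s-r,s]}G-\Delta$ on $[u,\bar s]$. Let $g_k$ be the maximum of $G$ on $[u+(k-1)r,u+kr]$. Then $g_k\le\max\{g_{k-1},g_k\}-\Delta$, and hence $g_k\le g_{k-1}-\Delta$, for $1\le k\le n$. By \eqref{eq:F0}, $g_0\le\e^{Ku}$. So $g_n<0$, a contradiction. \qed

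\section{Proof of Lemma \ref{lem:realization}}\label{ap:realization}

Let $\delta=1/(6\kb)$, $\sigma=0$, $\epsilon=1$, $\bs\psi=\bs\xi$ and $|\omega|\le1$, and consider
\begin{equation}\label{eq:loop}
\dot\xi_1=\frac{16}\delta\hat\upsilon,\qquad \dot\xi_2=-\xi_2+\delta\omega,\qquad \upsilon=\hat\psi_2-\frac{\delta}{16\kb}\hat\psi_1.
\end{equation}
After a sample at $t_b$, the state $\xi_1$ moves with the constant drift
\begin{equation}\label{eq:drift}
v=16\xi_2(t_b)/\delta-\xi_1(t_b)/\kb,
\end{equation}
so that, up to the next sample,
\begin{equation}\label{eq:rec}
\xi_1(t_b+k)=(1-k/\kb)\,\xi_1(t_b)+16k\,\xi_2(t_b)/\delta.
\end{equation}
For $\sigma=\epsilon=0$, a step is skipped only if sampling would change nothing. The loop then behaves as if sampled at every step, and \eqref{eq:rec} with $k=1$ shows that Assumption \ref{as:ges} holds.

The set $|\xi_2|\le\delta$ is invariant. In it, $k$ steps after a sample and with $k|v|\le2$, the two outputs have changed by $k|v|$ and by at most $2\delta$. The command has changed by at most $3\delta$, whether it is evaluated on the held output or on the current one. Thus, for every admissible disturbance,
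\begin{equation}\label{eq:eta}
k^2v^2\le\eta\le k^2v^2+13\delta^2\le k^2v^2+\frac1{2\kb}.
\end{equation}

We choose the sampled states recursively, starting from $\xi_1(0)=0$ and maintaining $|\xi_1|\le2$. At $t_b$, take $|v|=1/(\kappa_b-\frac12)\le2$, with $v$ negative if $\xi_1(t_b)>0$ and positive otherwise. By \eqref{eq:drift} this prescribes
\[
\xi_2(t_b)=\frac{\delta}{16}\big(v+\xi_1(t_b)/\kb\big)\in[-\delta/4,\delta/4].
\]
For $b=0$ this is the initial condition. For $b\ge1$ it is reached from $\xi_2(t_{b-1})$ with a constant admissible $\omega$, because $(1+\e^{-k})/4\le1-\e^{-k}$ for $k\ge1$. Until the next sample, $\xi_1$ moves by at most $\kappa_b|v|\le2$. By the choice of sign, $|\xi_1|\le2$ persists.

For $k\le\kappa_b-1$ we have $k|v|\le1-1/(2\kb)$, and \eqref{eq:eta} gives $\eta\le1$. For $k=\kappa_b$ we have $k|v|>1$, so $\eta>1$. Hence $\kappa_b$ is the largest safe value, and \eqref{eq:petc} would fail at its deadline. The state at $t_b$ was defined from the data up to index $b$ only. \qed

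\section{Proof of Lemma \ref{lem:calendar}}\label{ap:calendar}

Put $\ell=K/m$. For a booked window $j$, let $\kappa_j$ be its length, $\alpha_j$ the number of steps since its announcement, and $\Is_j=[p_j,p_j+w_j)$. Let $\theta_j=\kappa_j/(\kappa_j+\ell)$. Let $\Theta_j$ be the product of $\theta_i$ over $i=j$ and all intervals to the right of $\Is_j$. We show that after every operation the intervals are disjoint subsets of $[0,\infty)$ and
\begin{equation}\label{eq:inv}
\ell\,\Theta_j\le w_j<\ell,\qquad \kappa_j\Theta_j\le p_j+\alpha_j<\kappa_j.
\end{equation}

Consider \textsc{Book}$(i,\kappa)$. All widths are below $\ell$, so $\kappa\le y<\kappa+\ell$. Every existing interval lies in $[0,y)$ or in $[y,\infty)$. The former are mapped into $[0,\theta y)$, so disjointness is preserved. The new interval has $\alpha_i=0$ and
\[
w_i=\frac{\ell y}{\kappa+\ell}\in[\ell\theta,\ell),\qquad p_i=\frac{\kappa y}{\kappa+\ell}\in[\kappa\theta,\kappa).
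\]
It satisfies \eqref{eq:inv} because $\Theta_i\le\theta$. For an interval to its left, $w_j$, $p_j$ and $\Theta_j$ are all multiplied by $\theta$. Then \eqref{eq:inv} persists because $\theta(p_j+\alpha_j)\le\theta p_j+\alpha_j\le p_j+\alpha_j$. Nothing changes for an interval to its right.

When time advances, the deleted intervals are the leftmost ones, so $\Theta_j$ is unchanged for all others. These have $p_j\ge1$, and the shift preserves $w_j$ and $p_j+\alpha_j$. This proves \eqref{eq:inv}.

Consider the calendar after step $t$, when $\Theta_j\ge1/\Pi(t)$ for all $j$. A window with deadline $t+1$ has $\alpha_j=\kappa_j-1$. By \eqref{eq:inv} it has $p_j<1$, so its loop is requested. The left endpoints in $[0,1)$ are at least $\ell/\Pi(t)$ apart, so there are at most $\lceil\Pi(t)/\ell\rceil$ of them. Finally, a requested loop has waited $\alpha_j+1>\alpha_j+p_j\ge\kappa_j/\Pi(t)$ steps. \qed

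\section{Proof of Theorem \ref{thm:clair}}\label{ap:clair}

\textbf{Part (a).} Suppose that the windows of a run have a $q$-cover and that the first missed deadline is $D^*$. For each window $j$, let $\tau_j$ be its first step at which the cover selects its loop. Call an open window \emph{ripe} at step $t$ if $\tau_j\le t$.

Consider a round at step $t$ with horizon $D$. The windows in $\Ss(D)$ belong to distinct loops, and the unripe ones have $t<\tau_j\le D$. Their number is therefore at most $q(D-t)<(q/\beta)|\Ss(D)|$. All windows of $\Ss(D)$ lose the same credit. So, if any credit is removed, ripe windows pay more than the fraction $1-q/\beta$ of it.

Let $n(t)$ be the number of open windows with deadline at most $D^*$, counted after the rounds of step $t$ and before its announcements. Then $n(0)=0$ and $n(D^*)\ge1$. Let $a<D^*$ be the last step with $n(a)\le\beta(D^*-a)$, and put $x=D^*-a$. In each of the steps $a+1,\ldots,D^*$, the horizon $D^*$ stays congested throughout. Hence all $m$ rounds are executed, each with a horizon $D\le D^*$.

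Call the windows counted by $n(a)$ \emph{old}, and let $C\le n(a)$ be their total credit at that moment. Windows announced at step $a$ or later are \emph{new}. Let $P$ be the credit removed in steps $a+1,\ldots,D^*$. Each of the $mx$ windows closed in these steps has lost its whole unit of credit. The old windows had lost $n(a)-C$ in total beforehand. Thus
\begin{equation}\label{eq:pay}
mx\le P+n(a)-C.
\end{equation}

Suppose that a new window $j$ is ripe in one of these rounds, at step $t$. Later windows of the same loop are announced no earlier than $t\ge\tau_j$, so they have larger values of $\tau$. Distinct windows of this kind therefore correspond to distinct selections of the cover in steps $a+1,\ldots,D^*$, and there are at most $qx$ of them. Each pays at most $1$, while the old windows pay at most $C$. With $\gamma=\beta/(\beta-q)>1$, we get $P<\gamma(C+qx)$, which also holds if $P=0$. By \eqref{eq:pay},
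\[
mx<\gamma(C+qx)+n(a)-C\le\gamma\big(n(a)+qx\big)\le\frac{\beta(\beta+q)}{\beta-q}\,x=(3+2\sqrt2)\,qx.
\]
This contradicts the hypothesis on $m$.

Now let the deadlines be exogenous and monotone, and let a schedule with $q$ samples per step meet them. Fix a loop $i$ and a step $t$, and let $t'\le t$ be the last sample of $i$ up to $t$ in that schedule. Its next sample lies in $(t,d_i(t')]\subseteq(t,d_i(t)]$. The schedule thus covers every window that any run can contain.

\textbf{Part (b).} Let $T$ be large, $N=qT$ and $\kb=T$. All loops announce $T$ at $t=0$. We use the terms active and retire as in Appendix \ref{ap:obstruction}. The \emph{mark} $z_i$ of loop $i$ is the length of its latest active window. We maintain
\begin{equation}\label{eq:hall}
|\{i:z_i\le y\}|\le qy,\qquad y=1,\ldots,T.
\end{equation}
The active loops sampled at a step $t<T$ are treated one at a time. Such a loop announces $T-t$ if this preserves \eqref{eq:hall}. Otherwise it retires and keeps its mark. Loops sampled at step $T$ retire.

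For a given scheduler, this rule determines the final marks. Define $d_i(t)=T$ for $t\le T-z_i$, and $d_i(t)=t+T$ afterwards. These functions are nondecreasing and reproduce the run. Order the loops by increasing final mark. By \eqref{eq:hall}, the $j$-th mark is at least $\lceil j/q\rceil$. Sampling the $j$-th loop at step $T+1-\lceil j/q\rceil$, and then every $T$ steps, meets all deadlines with $q$ samples per step.

It remains to show that the scheduler fails. Call a level $y$ \emph{saturated} if \eqref{eq:hall} holds with equality. Level $T$ is always saturated, and a saturated level stays so. A loop $i$ retires before step $T$ only if some level below $z_i$ is saturated. Hence, before step $T$, if $y$ is the lowest saturated level, all $qy$ loops with marks at most $y$ are active.

Suppose that no deadline is missed. Put $y_0=0$. While $y_k<T$, let $y_{k+1}$ be the lowest saturated level just before step $T-y_k$. All marks exceed $y_k$ at that moment. So $y_{k+1}>y_k$, and $qy_{k+1}$ active windows with lengths in $(y_k,y_{k+1}]$ are open. The sequence ends at some $y_R=T$.

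The families of windows found in this way are disjoint. The first $k+1$ of them are all closed in steps $T-y_k,\ldots,T$. With $Y_k=y_1+\cdots+y_k$ and $c=m/q<4$, we obtain
\begin{equation}\label{eq:bid}
Y_{k+1}\le c\,(y_k+1),\qquad 0\le k<R.
\end{equation}
We conclude with the standard argument for online bidding \cite{chrobak}. Fix $c'\in(c,4)$. Since $y_k\ge k$, we have $Y_{k+1}\le c'y_k=c'(Y_k-Y_{k-1})$ for $k_0\le k<R$, where $k_0=\lceil c/(c'-c)\rceil$. Whenever defined, the ratios $\lambda_k=Y_{k+1}/Y_k>1$ satisfy $\lambda_{k_0}\le c'$ and
\[
\lambda_k\le c'\big(1-1/\lambda_{k-1}\big)\le\frac{c'}4\lambda_{k-1},\qquad k>k_0.
\]
So $R$ is bounded in terms of $c$ alone. By \eqref{eq:bid}, the same holds for $y_R=T$. This is a contradiction for large $T$. \qed

\end{document}
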